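\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Feasibility of Indefinitely Repeated STL Tasks is Undecidable for a Planar Integrator with Box Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signal Temporal Logic (STL) expresses a repeated task by nesting \emph{eventually} inside \emph{always}. A recent operator-based method leaves the times of the repetitions free, and leaves open how to tell whether feasible times exist. We settle this question for conjunctions of tasks that each revisit a convex polytope within a deadline, for the single integrator with box input constraints. If the polytopes are axis-parallel boxes, pairwise travel times decide whether a schedule can be followed, feasibility is in PSPACE, and eventually periodic plans suffice. Any one further rational edge direction changes this, already in the plane. There is then a fixed finite set of polygons for which feasibility, as a function of the time bounds, is undecidable over an unbounded horizon and NEXPTIME-complete over a finite horizon given in binary. For some deadlines the unbounded formula is feasible, but no computable and no eventually periodic trajectory satisfies it. These negative results concern the exact input bound. With any positive input reserve, a feasible formula has an eventually periodic plan that can be computed.
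\end{abstract}

\section{Introduction}

A robot that works unattended has to inspect, deliver and recharge over and over. Signal Temporal Logic (STL) \citep{maler} states such a task as $G_{[0,T]}F_{[0,r]}\mu$: up to the horizon $T$, the predicate $\mu$ must hold at least once every $r$ time units. When several such tasks share a bounded input, the first question of planning is whether they can all be met.

Control Barrier Functions (CBFs) \citep{lindemann} and reachability analysis \citep{chen} turn STL tasks into invariance conditions. Nested formulae were treated through trees of reachable sets in \citep{yu}, and exact decompositions of value functions for two-player games are studied in \citep{hirsch}. In \citep{marchesini,peng}, a repeated task is replaced by a prescribed number of visits, which gives a sufficient condition.

\citet{rousseas} compute one reachability value function per predicate, and let an operator place it in time. The number and the times of the repetitions remain free parameters, which a controller adapts on-line. The authors suggest that the resulting constraints can determine which satisfaction times are feasible under the input bounds, and they leave this feasibility analysis as an open problem.

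Existing results suggest that the problem should be decidable for simple dynamics. Real-time temporal logic is decidable once singleton intervals are excluded \citep{afh}. For constant-rate systems with bounded polytopic predicates, the untimed fragment built from always, eventually and conjunction is NP-complete, and the undecidable fragments use until or disjunction \citep{blondin}. Revisiting \emph{points} within deadlines is the persistent monitoring problem \citep{alamdari}, which is PSPACE-complete and admits periodic solutions \citep{ho}. Other undecidability results rely on an adversary \citep{brihaye} or on a plant with guards and resets \citep{hkpv}.

This work shows that none of these features is needed for undecidability. We consider the single integrator with box inputs, and conjunctions of always-eventually tasks over convex polytopes. There is no drift, obstacle or disturbance, and the formula has no negation, disjunction, until or singleton interval. We prove the following.
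\begin{enumerate}
\item For axis-parallel boxes, one value function per predicate decides exactly which schedules can be followed, and feasibility is in PSPACE (Thm.~\ref{thm:box}).
\item With any one further rational edge direction, there is a \emph{fixed} set of polygons in the plane for which feasibility is undecidable when $T=\infty$, and NEXPTIME-complete when $T$ is finite and given in binary. Only the time bounds vary between instances (Thm.~\ref{thm:main}).
\item On the same polygons, some formula with $T=\infty$ is feasible, but no computable and no eventually periodic trajectory satisfies it (Thm.~\ref{thm:main}).
\end{enumerate}
Items 2 and 3 concern the exact input bound. Prop.~\ref{prop:reserve} shows what a positive input reserve recovers.

The proof stores real numbers in how late the robot crosses certain lines. A deadline passes such a number from one lap to the next, and a slanted edge multiplies it by a constant. Deadlines only give upper bounds, but we show that upper bounds suffice to enforce the discipline of a stack. Three ingredients are borrowed. The encoding of stacks by real numbers comes from \citep{moore,koiran}. The use of Hooper's immortality problem \citep{hooper} to avoid an initial condition follows \citep{blondel}. Tight deadlines that force a rigid lap appear in \citep{ho}.

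\subsubsection*{Notation}
Distances in $\mathbb{R}^d$, including the distance $\dist$ between sets, are taken in the maximum norm. The data of decision problems are rational numbers written in binary. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets, and a $\Pi^0_1$-complete problem is undecidable. A trajectory is \emph{computable} if an algorithm approximates it to any requested accuracy at any rational time.

\section{Problem Formulation}

Consider the dynamics
\begin{equation}\label{eq:dyn}
\dot z=u,\qquad u\in\mathcal U=[-1,1]^d,\qquad z(0)=z_0\in\mathbb{Q}^d .
\end{equation}
Its trajectories are the $1$-Lipschitz maps $z:\mathbb{R}_{\ge0}\to\mathbb{R}^d$ that start at $z_0$. For $k\in\{1,\dots,K\}$, let $\B_k$ be a non-empty, bounded, rational convex polytope, and let the predicate $\mu_k$ hold exactly on $\B_k$. A time $t$ with $z(t)\in\B_k$ is a \emph{visit} to $\B_k$.

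\begin{define}[Repeated formula]
Given \emph{deadlines} $r\in\mathbb{Q}_{>0}^K$ and a \emph{horizon} $T\in\mathbb{Q}_{>0}\cup\{\infty\}$, let
\begin{equation}\label{eq:formula}
\phi_T(r)=\bigwedge_{k=1}^K G_{[0,T]}F_{[0,r_k]}\mu_k .
\end{equation}
Thus $(z,0)\models\phi_T(r)$ iff, for every $k$ and every real $t\in[0,T]$, the interval $[t,t+r_k]$ contains a visit to $\B_k$. The formula is \emph{feasible} if some trajectory of \eqref{eq:dyn} satisfies it.
\end{define}

The next proposition collects the elementary facts. The times in item (b) correspond to the free repetition parameters of \citep{rousseas}.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(a)] Suppose that $(z,0)\models\phi_T(r)$. If $0\le t<T$ and the interval $(t,t')$ contains no visit to $\B_k$, then $t'-t\le r_k$.
\item[(b)] For finite $T$, $(z,0)\models\phi_T(r)$ iff for each $k$ there are visits $\tau_1\le\dots\le\tau_J$ to $\B_k$ with $\tau_1\le r_k$, $\tau_{j+1}-\tau_j\le r_k$ and $\tau_J\ge T$. One can take $J\le 2T/r_k+2$.
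\item[(c)] $\phi_\infty(r)$ is feasible iff $\phi_T(r)$ is feasible for every finite $T$.
\item[(d)] Feasibility is in NEXPTIME for finite $T$, and in $\Pi^0_1$ for $T=\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\section{Box Predicates}

We begin with the decidable case. It combines Lipschitz extension \citep{mcshane} with the rounding of event times \citep{hmp}.

\begin{thm}[Boxes]\label{thm:box}
Let every $\B_k$ be an axis-parallel box.
\begin{enumerate}
\item[(a)] Let $\Sigma$ be a set of pairs $(\tau,k)$ with $\tau\ge0$. Some trajectory has $z(\tau)\in\B_k$ for all $(\tau,k)\in\Sigma$ iff
\begin{equation}\label{eq:pair}
\dist(z_0,\B_k)\le\tau,\qquad \dist(\B_k,\B_{k'})\le|\tau-\tau'|
\end{equation}
for all $(\tau,k),(\tau',k')\in\Sigma$.
\item[(b)] Feasibility of $\phi_T(r)$ is in PSPACE, for finite or infinite $T$. If $\phi_\infty(r)$ is feasible, an eventually periodic trajectory satisfies it.
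\end{enumerate}
\end{thm}
\begin{proof}
(a) Necessity is the Lipschitz bound. For sufficiency, put $\B_0=\{z_0\}$ and add $(0,0)$ to $\Sigma$. Fix a coordinate, in which $\B_k$ projects onto $[l_k,u_k]$. Define that coordinate of $z$ by
\begin{equation}\label{eq:ext}
\zeta(t)=\max\Big\{\min_k l_k,\ \sup_{(\tau,k)\in\Sigma}\big(l_k-|t-\tau|\big)\Big\}.
\end{equation}
This function is $1$-Lipschitz, and $\zeta(\tau)\ge l_k$ for $(\tau,k)\in\Sigma$. By \eqref{eq:pair}, $l_{k'}-|\tau-\tau'|\le u_k$ for all $(\tau',k')\in\Sigma$. Hence $\zeta(\tau)\le u_k$.

(b) Scale space and time by one factor so that all data are integers. Take a satisfying trajectory and replace every visit time $\tau$ by $\lfloor\tau\rfloor$. This preserves each non-strict inequality that compares a time, or a difference of two times, with an integer. In particular it preserves \eqref{eq:pair} and the conditions of Prop.~\ref{prop:basic}(b). The trajectory \eqref{eq:ext} for the rounded visits therefore satisfies the formula. At integer times it lies at integer points of the bounding box of $\B_0,\dots,\B_K$.

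Feasibility is thus a path problem in a finite graph. A vertex records the current integer point and the time since the last visit to each $\B_k$ (or since time $0$). For finite $T$ it also records the current time, up to $T+\max_k r_k$. Vertices have polynomial size, so the problem is in PSPACE. For $T=\infty$ we seek an infinite path, and if one exists then an eventually periodic one exists.
\end{proof}

\begin{remark}\label{rem:pair}
For \eqref{eq:dyn}, the value function of $\mu_k$ in \citep{rousseas} is non-negative at $(z,-t)$ iff $\dist(z,\B_k)\le t$. So for boxes these $K$ functions determine which schedules can be followed. This covers every convex polytope when $d=1$.

One slanted edge breaks the test. Let $z_0=(0,0)$, let $\B_1$ be the triangle with vertices $(-4,0),(4,8),(-4,8)$, and let $\B_2=\{(8,0)\}$. The schedule $\{(2,1),(8,2)\}$ satisfies \eqref{eq:pair}. It forces $z(2)=(-2,2)$, which is at distance $10$ from $\B_2$.
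\end{remark}

\section{Register Systems}

In this section and the next, fix a rational slope $m\ge1$ and put
\[
\beta=\frac1{1+m},\qquad \gamma=\beta^2\le\frac14,\qquad \delta=\frac\gamma2 .
\]
We first introduce a model of computation that uses only upper bounds.

\begin{define}[Register system]
A \emph{state} is a vector $S=(S_0,\dots,S_R)\in\{0\}\times[0,1]^R$. A \emph{rule} is a finite list of inequalities
\begin{equation}\label{eq:rule}
S_i'\le\lambda S_j+c,\qquad \lambda\in\{\gamma,1,1/\gamma\},\quad c\in\mathbb{Q},\quad |c|\le1/\gamma .
\end{equation}
A \emph{register system} is a finite list of rules. Its \emph{shape} consists of all its data except the \emph{offsets} $c$. A pair of states $(S,S')$ is a \emph{step} if it satisfies all inequalities of some rule. A \emph{run} is a sequence of states whose consecutive pairs are steps.
\end{define}

Since $S_0=S_0'=0$, a rule can contain bounds $S_i'\le c$ and guards $S_j\ge c$. The steps form a compact set. Hence a system with runs of every finite length has a run indexed by $\mathbb{Z}$.

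\subsection{Stack Programs}

A \emph{stack} holds an infinite binary word. A \emph{program} is a finite directed graph with a start vertex and an end vertex. Each edge does nothing, pushes a given bit on a given stack, or pops a given bit from a given stack. A pop is legal only if that bit is on top. A \emph{round} is a legal path from the start to the end. In consecutive rounds, the stack contents carry over.

\begin{proposition}\label{prop:stack}
There is a fixed shape with the following property. From a program $\Pi$ with four stacks and an integer $n_0$ in binary, one can compute in polynomial time offsets and an integer $N$ such that:
\begin{enumerate}
\item[(a)] If $\Pi$ can perform, from some stack contents, $J$ consecutive rounds of at most $n_0$ edges each, then there is a run with at least $J$ steps.
\item[(b)] In every finite run some steps can be marked as \emph{loads}, with at least one load among any $N+1$ consecutive steps. The stretches between successive loads describe consecutive rounds of $\Pi$ from some stack contents.
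\item[(c)] Apart from the first and last steps of the run, the loads and the stack operations of these rounds can be read from registers whose values are $0$ or $1$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Networks}

We next split a step into parts that can be drawn in the plane.

\begin{define}[Network]\label{def:net}
A \emph{network} has finitely many nodes in layers $0,\dots,\Delta$, with $\Delta$ odd. Layers $0$ and $\Delta$ have one node per register, called the \emph{inputs} and the \emph{outputs}. Each node $i$ has a \emph{range} $[l_i,u_i]\subseteq[-1,1]$ with rational ends.

A \emph{wire} goes from a node $j$ to a node $i$ of the next layer and carries an inequality $s_i\le\lambda s_j+c$. If $i$ is in an even layer, then $\lambda\in\{1,\beta\}$ and $|c|\le1$. If $i$ is in an odd layer, then $\lambda\in\{1,1/\beta\}$ and $c=0$. The wire is \emph{plain} if $\lambda=1$ and $c=0$.

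A \emph{switch} consists of two nodes $a,b$ in the same odd layer below $\Delta$, one plain wire leaving $a$, and one plain wire entering $b$. No node belongs to two switches.

An assignment of values $s_i\in[l_i,u_i]$ is \emph{valid} if it satisfies all wire inequalities, except that in each switch one of the two wires may be violated.
\end{define}

\begin{proposition}\label{prop:net}
For every register system there is a network, with $\Delta\ge9$ and no empty layer, in which the pairs (input values, output values) of valid assignments are exactly the pairs $(\delta S,\delta S')$ with $(S,S')$ a step. The network depends only on the shape, except that each offset $c$ appears as the constant $\delta c$ of one wire outside the switches.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\section{From Networks to Repeated Formulae}\label{sec:geo}

Fix a register system and its network, and write $z=(x,y)$. The robot will be forced to sweep $x$ back and forth at full speed. It will go one way along a lower track and return along an upper track. Each track holds a copy of the network.

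\subsection{The Predicates}

Place the nodes at positions $X_i$ on the $x$-axis, layer by layer from right to left. The nodes $a,b$ of a switch are neighbours, with $X_b-X_a=60$. All other neighbours are $100$ apart. Centre the row so that its ends are $\pm W$, and note that $W\ge100$. Order the inputs and outputs so that those of the same register lie at opposite positions $X>0$ and $-X$.

Let $\eps_i=1$ in even layers and $\eps_i=-1$ in odd layers, and put
\[
L=4W,\qquad \rho(x,y)=(-x,L-y),\qquad z_0=(-L,L/2).
\]
The formula contains the following polygons. It also contains the image of each under the half-turn $\rho$, with the same deadline.

\begin{enumerate}
\item[(P1)] \emph{Clock.} The box $[-L-1,-L]\times[0,L]$, with deadline $4L$.

\item[(P2)] \emph{Ranges.} For each node $i$, two boxes with deadline $4L$:
\[
\{X_i\le x\le X_i+2+u_i,\ 2\le\eps_iy\le4\},\qquad
\{X_i-2+l_i\le x\le X_i,\ 2\le-\eps_iy\le4\}.
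\]

\item[(P3)] \emph{Wires outside the switches.} For a wire from $j$ to $i$, take the box
\[
\{X_i\le x\le X_j,\ 2\le\eps_iy\le30\}.
\]
If $\lambda=1$, its deadline is $4L-(X_j-X_i)+4+c$. Otherwise the deadline is $4L-(X_j-X_i)+5+c$, and the box is intersected with
\[
\{y+m(X_j-x)\ge3/\beta\}\ \text{ if }\lambda=\beta,\qquad
\{-y+m(x-X_i)\ge3/\beta\}\ \text{ if }\lambda=1/\beta .
\]

\item[(P4)] \emph{Switches.} For a switch with wires from $a$ to $i$ and from $j$ to $b$, the boxes
\[
[X_i,X_b]\times[20,30]\qquad\text{and}\qquad[X_a,X_j]\times[-30,-20],
\]
with deadlines $4L-(X_a-X_i)+40$ and $4L-(X_j-X_b)+40$ respectively.

\item[(P5)] \emph{Links.} For a register with its input at $X$, the box $[-L,-X]\times[2,L-2]$, with deadline $2L+2X+4$.
\end{enumerate}
Every polygon has non-empty interior, and its edges are horizontal, vertical or of slope $m$. The polygons depend only on the shape. The offsets enter only through the deadline vector $r$.

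For a wire from $j$ to $i$, define an entry position $x^{\rm in}(s_i)$ and an exit position $x^{\rm out}(s_j)$ as follows:
\[
\begin{array}{l|l|l}
\text{wire} & x^{\rm in}(s_i) & x^{\rm out}(s_j)\\\hline
\text{(P3)},\ \lambda=1 & X_i+2+s_i & X_j-2+s_j\\
\text{(P3)},\ \lambda=\beta & X_i+2+s_i & X_j-3+\beta s_j\\
\text{(P3)},\ \lambda=1/\beta & X_i+3+\beta s_i & X_j-2+s_j\\
\text{(P4)} & X_i+20+s_i & X_j-20+s_j
\end{array}
\]
In each row, the deadline $r_{\rm w}$ of the wire's polygon was chosen so that
\begin{equation}\label{eq:key}
4L+x^{\rm in}(s_i)-x^{\rm out}(s_j)\le r_{\rm w}
\quad\Longleftrightarrow\quad s_i\le\lambda s_j+c .
\end{equation}
Finally, put $\kappa=2\Delta+1$.

\subsection{From Trajectories to Runs}

\begin{proposition}\label{prop:sound}
Let $(z,0)\models\phi_T(r)$.
\begin{enumerate}
\item[(a)] If $J\ge1$ and $T\ge2L(\kappa J+3)$, the register system has a run with $J$ steps.
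\item[(b)] If $T=\infty$, there are states $S(0),S(1),\dots$ such that either all pairs $(S(\nu),S(\nu+1))$ or all pairs $(S(\nu+1),S(\nu))$ are steps. If $z$ is computable or eventually periodic, an algorithm computes every $S(\nu)$ to within $1/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the clock.} By (P1), $x(t_1)\ge L$ for some $t_1\le4L$. Let $(t_0,t_2)$ be the maximal open interval around $t_1$ on which $x>-L$. Since $x(0)=-L$, we have $x(t_0)=-L$, and so $0\le t_0\le t_1-2L\le 2L$. By Prop.~\ref{prop:basic}(a), $t_2-t_0\le4L$. The speed bound gives $t_1-t_0\ge2L$ and $t_2-t_1\ge2L$. Hence $x$ moves from $-L$ to $L$ and back at unit speed.

Apply the same argument to the maximal interval around $t_2$ on which $x<L$, and continue. On $[t_0,T]$, the coordinate $x$ sweeps between $-L$ and $L$ at unit speed. Call each complete sweep a \emph{pass}. There are at least $T/(2L)-2$ passes.

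\emph{Step 2: the tracks.} The polygons (P2)--(P4) lie in $Z=[-W-3,W+3]\times[-30,30]$. A pass spends time $2W+6$ in the strip $|x|\le W+3$. This is less than the vertical distance $4W-60$ between $Z$ and $\rho(Z)$, so no pass meets both sets.

Two consecutive passes last $4L$, so together they visit all boxes (P2) and all their images. Therefore the passes alternate between two kinds. A pass of the first kind visits all boxes (P2) and avoids $\rho(Z)$. A pass of the second kind visits all their images and avoids $Z$.

Apply $\rho$ to the passes of the second kind. The $n$-th pass is then the graph of a $1$-Lipschitz function $y_n$ on $[-L,L]$. Either all these graphs are traversed from left to right, or all from right to left. Assume the first case until Step 5. Define
\[
s_i(n)=-\eps_i\,y_n(X_i).
\]
The Lipschitz bound gives
\begin{equation}\label{eq:lip}
\begin{aligned}
\eps_iy_n(x)&\le x-X_i-s_i(n) &&\text{for } x\ge X_i,\\
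-\eps_iy_n(x)&\le X_i-x+s_i(n) &&\text{for } x\le X_i .
\end{aligned}
\end{equation}
The visits to (P2) thus imply $s_i(n)\in[l_i,u_i]$. The family of polygons is invariant under $\rho$, so the arguments below apply to passes of both kinds.

\emph{Step 3: the wires.} Consider a wire (P3) from $j$ to $i$, and recall that $\eps_j=-\eps_i$. By \eqref{eq:lip}, every point of the graph of $y_n$ in its polygon satisfies
\begin{equation}\label{eq:between}
x^{\rm in}(s_i(n))\le x\le x^{\rm out}(s_j(n)).
\end{equation}
For a horizontal edge this follows from $\eps_iy\ge2$. For $\lambda=\beta$, the slanted edge gives
\[
3/\beta\le y+m(X_j-x)\le(X_j-x)/\beta+s_j(n).
\]
For $\lambda=1/\beta$, it gives $3/\beta\le(x-X_i)/\beta-s_i(n)$.

Pass $n+1$ is on the other track and misses the polygon. So there is no visit strictly between position $x^{\rm out}(s_j(n))$ of pass $n$ and position $x^{\rm in}(s_i(n+2))$ of pass $n+2$. By Prop.~\ref{prop:basic}(a) and \eqref{eq:key},
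\begin{equation}\label{eq:wire}
s_i(n+2)\le\lambda s_j(n)+c .
\end{equation}

Now consider a switch, with the notation of (P4). On $[X_a,X_b]$ the function $y_n$ cannot reach both $20$ and $-20$, since that takes at least $19+40+19>60$ time units.

Suppose it does not reach $20$. Then every visit of pass $n$ to the upper box has $x\le X_a$, and hence $x\le x^{\rm out}(s_a(n))$ by \eqref{eq:lip}. Every visit of pass $n+2$ has $x\ge x^{\rm in}(s_i(n+2))$. As above, $s_i(n+2)\le s_a(n)$. If instead $y_n$ does not reach $-20$, the same argument on the lower box gives $s_b(n)\le s_j(n-2)$.

\emph{Step 4: the links.} Let a register have output $j$ at $-X$ and input $i$ at $X$. By \eqref{eq:lip}, pass $n$ visits the box (P5) only at positions $x\le-X-2+s_j(n)$. In the coordinates of pass $n+1$, the same box is $[X,L]\times[2,L-2]$. That pass visits it only at positions $x\ge X+2+s_i(n+1)$. The time between these two positions is $2L+2X+4+s_i(n+1)-s_j(n)$. Hence
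\begin{equation}\label{eq:link}
s_i(n+1)\le s_j(n).
\end{equation}

\emph{Step 5: the run.} Number the passes from $0$, and let $\delta S(\nu)$ be the vector of input values in pass $\kappa\nu$. Give each node $i$ of layer $\ell$ the value $s_i(\kappa\nu+2\ell)$. By Step 3 this assignment is valid. By Prop.~\ref{prop:net}, its outputs are $\delta S'$ with $(S(\nu),S')$ a step. By \eqref{eq:link}, $S(\nu+1)\le S'$ in every coordinate. Rules bound the new state only from above, so $(S(\nu),S(\nu+1))$ is a step.

If the graphs are traversed from right to left, reverse time. Steps 3 and 4 used only the lengths of intervals without visits, and reversal preserves these. In that case $(S(\nu+1),S(\nu))$ is a step. In both cases $\kappa J+1$ passes give a run with $J$ steps. This proves (a) and the first claim of (b).

Each value $s_i(n)$ is read from $y$ at a time that differs from $t_0$ by a known rational number. If $z$ is computable, one fixed rational number within $\delta/10$ of $t_0$ suffices to compute all $S(\nu)$ to within $1/4$. If $z$ is eventually periodic, its period is a multiple of $4L$ by Step 1. Then $S(\nu)$ is eventually periodic, and a finite table suffices.
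\end{proof}

\subsection{From Runs to Trajectories}

\begin{proposition}\label{prop:complete}
If the register system has runs of every finite length, then $\phi_\infty(r)$ is feasible.
\end{proposition}
\begin{proof}
Take a run $(S(\nu))_{\nu\in\mathbb{Z}}$. For each $\nu$, take a valid assignment with inputs $\delta S(\nu)$ and outputs $\delta S(\nu+1)$. For $n\in\mathbb{Z}$ and a node $i$ of layer $\ell$, let $s_i(n)$ be its value in the assignment with index $\lfloor(n-2\ell)/\kappa\rfloor$.

Then \eqref{eq:wire} holds outside the switches, and \eqref{eq:link} holds with equality. For each switch and each $n$, at least one of the inequalities $s_i(n+2)\le s_a(n)$ and $s_b(n)\le s_j(n-2)$ holds.

\emph{The trajectory.} Near each node put
\begin{equation}\label{eq:diag}
y_n(x)=\eps_i\big(x-X_i-s_i(n)\big).
\end{equation}
Use this formula up to distance $21$ on each side of $X_i$, except that inside the interval $[X_a,X_b]$ of a switch it is used only up to distance $4$. At the midpoint of such an interval, put $y_n=20$ if $s_i(n+2)>s_a(n)$, and $y_n=-20$ otherwise. Put $y_n(\pm L)=L/2$, and interpolate linearly elsewhere.

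The interpolating pieces have absolute slope at most $44/58$ between ordinary neighbours, $25/26$ inside a switch, and $(2W+22)/(3W-21)$ at the two ends. So $y_n$ is $1$-Lipschitz.

For $t=(2n+1)L+x$ with $|x|\le L$, let $z(t)=(x,y_n(x))$ if $n$ is even, and $z(t)=\rho(x,y_n(x))$ if $n$ is odd. This is a $1$-Lipschitz map on $\mathbb{R}$ with $z(0)=z_0$.

\emph{The deadlines.} For each polygon we exhibit visits, unbounded in both directions of time, whose gaps do not exceed the deadline. The images under $\rho$ are treated in the same way, with the parity of $n$ exchanged.

The clock box is visited at all multiples of $4L$. The range boxes are visited in every even pass at $x=X_i+2+u_i$ and at $x=X_i-2+l_i$ respectively.

For a wire, the points of the graph of $y_n$ at $x^{\rm in}(s_i(n))$ and $x^{\rm out}(s_j(n))$ lie on the pieces \eqref{eq:diag}. Both belong to the polygon:
\begin{itemize}
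\item A point at a horizontal edge has $\eps_iy=2$ in (P3) and $\eps_iy=20$ in (P4). It also satisfies the slanted inequality, if there is one, because $2+m(X_j-X_i-3)\ge3(1+m)$.
\item A point at a slanted edge satisfies that inequality with equality, because $m\beta=1-\beta$. It has $|\eps_iy-3|\le1-\beta$.
\end{itemize}
Two visits in one pass are at most $2W$ apart, which is less than the deadline. By \eqref{eq:key}, the gap from one even pass to the next is within the deadline whenever the wire inequality holds.

If the wire leaving $a$ is violated between passes $n$ and $n+2$, then pass $n$ also visits the upper box at $x=X_a+30$. The gap is then at most $4L-(X_a-X_i)-9$. If the wire entering $b$ is violated between passes $n-2$ and $n$, then the other wire of the switch holds, so pass $n$ visits the lower box at $x=X_b-30$. The gap is then at most $4L-(X_j-X_b)-9$. Both gaps are within the deadlines.

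A link box is visited at the two positions in Step 4 of the previous proof. Since \eqref{eq:link} holds with equality, these visits are $2L+2X+4$ apart. The following gap is less than $2L$.

Hence every closed interval of length $r_k$ contains a visit to $\B_k$. The restriction of $z$ to $t\ge0$ satisfies $\phi_\infty(r)$.
\end{proof}

\section{Feasibility \& Control}

A \emph{configuration} of a deterministic one-tape Turing machine consists of any state and any contents of the two-way infinite tape. The machine is \emph{immortal} if it runs forever from some configuration. By compactness, this holds iff it has computations of every finite length. We use two published results.
\begin{enumerate}
\item[(H)] The halting problem reduces to non-immortality, so immortality is $\Pi^0_1$-complete \citep{hooper}; see also \citep{kari}.
\item[(J)] Some immortal machine halts from every computable configuration \citep{jeandel}.
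\end{enumerate}

\begin{thm}[One slanted direction]\label{thm:main}
Let $d=2$ and let $m\ne0$ be rational. There are an initial state $z_0$ and rational convex polygons $\B_1,\dots,\B_K$, with non-empty interiors and with edges that are horizontal, vertical or of slope $m$, such that the following hold for system \eqref{eq:dyn}.
\begin{enumerate}
\item[(a)] Deciding from $r$ whether $\phi_\infty(r)$ is feasible is $\Pi^0_1$-complete.
\item[(b)] Deciding from $r$ and a finite $T$, both in binary, whether $\phi_T(r)$ is feasible is NEXPTIME-complete.
\item[(c)] For some rational $r$, the formula $\phi_\infty(r)$ is feasible, but no computable trajectory and no eventually periodic trajectory satisfies it.
\end{enumerate}
\end{thm}
\begin{proof}
Reflecting a coordinate and exchanging the coordinates preserve $\mathcal U$, so we may assume $m\ge1$. Take the polygons of Sec.~\ref{sec:geo} for the shape of Prop.~\ref{prop:stack}. A program $\Pi$ and a bound $n_0$ then determine deadlines $r$ in polynomial time. The upper bounds in (a) and (b) are Prop.~\ref{prop:basic}(d).

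(a) Let $M$ be a Turing machine. Encode its states and symbols by blocks of bits of a fixed length, so that every block decodes to some state and to some symbol. Store the tape to the left of the head on one stack. Store the state, the scanned symbol and the rest of the tape on a second stack. Every pair of stack contents then represents a configuration.

Let $\Pi$ carry out one transition of $M$ per round, and let it get stuck if $M$ halts. Let $n_0$ bound the length of its rounds. By Props.~\ref{prop:sound}(a) and \ref{prop:complete}, $\phi_\infty(r)$ is feasible iff the register system has runs of every finite length. By Prop.~\ref{prop:stack}, this holds iff $M$ has computations of every finite length. Now apply (H).

(b) Fix a NEXPTIME-complete language and a nondeterministic one-tape machine that accepts it in exponential time. Given a word $v$, let $\Pi$ push end markers and $v$, and then simulate the machine on two stacks. It reaches its end vertex only on acceptance. Choose $n_0$, with polynomially many bits, so that a shortest accepting simulation has at most $n_0$ edges whenever one exists. Put
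\[
T=2L\big(2\kappa(N+1)+3\big).
\]
If $v$ is accepted, $\Pi$ can perform any number of such rounds. Then $\phi_\infty(r)$ is feasible, and so is $\phi_T(r)$. Conversely, if $\phi_T(r)$ is feasible, Prop.~\ref{prop:sound}(a) gives a run with $2(N+1)$ steps. It contains two loads, and hence a round. So $v$ is accepted.

(c) Let $M$ be the machine of (J). In each round, let $\Pi$ carry out one transition of $M$ on stacks $1,2$, and guess and undo one transition of $M$ on stacks $3,4$. Since $M$ has computations of every finite length, $\Pi$ can perform any number of rounds. Thus $\phi_\infty(r)$ is feasible.

Suppose that a computable or eventually periodic trajectory satisfies the formula. Take the states $S(\nu)$ of Prop.~\ref{prop:sound}(b). By Prop.~\ref{prop:stack}(c), we can compute the transitions of $M$ used in each round. List them in order of increasing $\nu$. Use stacks $1,2$ if the pairs $(S(\nu),S(\nu+1))$ are steps, and stacks $3,4$ otherwise. In both cases we obtain a computable infinite sequence of transitions, each finite prefix of which $M$ executes from some configuration.

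Define a configuration as follows. Its state is that of the first transition. Each cell that is ever scanned holds the symbol read there first, and all other cells are blank. From this configuration $M$ executes the whole sequence, so it never halts. The scanned cells form an interval, and its ends, finite or infinite, can be built into an algorithm. So the configuration is computable, which contradicts (J).
\end{proof}

Thms.~\ref{thm:box} and \ref{thm:main} classify the predicate directions in every dimension.

\begin{corollary}\label{cor:dich}
Let $\mathcal N\subset\mathbb{Q}^d\setminus\{0\}$ be closed under negation and contain the coordinate vectors. Consider system \eqref{eq:dyn} and polytopes given by inequalities with normals in $\mathcal N$. Feasibility of $\phi_\infty(r)$ is decidable iff every vector of $\mathcal N$ has exactly one non-zero coordinate.
\end{corollary}
\begin{proof}
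If the condition holds, the polytopes are boxes and Thm.~\ref{thm:box} applies. Otherwise some normal has two non-zero coordinates. It defines a slope $m\neq0$ in the plane of these two coordinates. Place the polygons of Thm.~\ref{thm:main} in that plane, with all other coordinates equal to zero. Projection onto the plane preserves the input bound and the visits, so feasibility is unchanged.
\end{proof}

\begin{remark}
Item (b) of Thm.~\ref{thm:main} lies within the bounded syntax of \citep{rousseas}. Since $\mathrm{NP}\ne\mathrm{NEXPTIME}$ \citep{seiferas}, no polynomial-time procedure translates these formulae into equivalent mixed-integer linear programs, even when the predicates are fixed in advance. This needs no complexity conjecture. Item (c) applies to every law for adapting the repetition times. If its closed-loop trajectory is computable and respects the input bound, it violates that feasible formula.
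\end{remark}

These results concern the exact set $\mathcal U$. Any input reserve restores a terminating procedure.

\begin{proposition}\label{prop:reserve}
There is an algorithm that, given $z_0$, the polytopes, $r$ and a rational $\eta>0$, does one of two things. Either it certifies that $\phi_\infty(r)$ is infeasible for \eqref{eq:dyn}, or it returns an eventually periodic trajectory from $z_0$, with inputs in $(1+\eta)\mathcal U$, that satisfies $\phi_\infty(r)$.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\section{Methodological Example}

We work through a single wire for $m=1$, so that $\beta=1/2$. Take $L=400$, a node $i$ of an even layer at $X_i=-50$, and a node $j$ of the preceding layer at $X_j=50$. The task (P3) with $\lambda=1/2$ and $c=0$ is
\[
G_{[0,\infty)}F_{[0,1505]}\mu,\qquad
\B=\{-50\le x\le50,\ 2\le y\le30,\ y-x\ge-44\}.
\]
On one lap the robot passes $(50,s_j)$. It has then left $\B$ by position $47+s_j/2$. On the next lap, $1600$ time units later, it passes $(-50,-s_i)$. It cannot enter $\B$ before position $-48+s_i$. The time spent outside $\B$ is at least
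\[
1600+(-48+s_i)-(47+s_j/2)=1505+s_i-s_j/2 .
\]
The deadline therefore forces $s_i\le s_j/2$. A horizontal exit edge would give $s_j$ the coefficient $1$. The factor $1/2$ is what defeats the rounding argument of Thm.~\ref{thm:box}.

Two such wires give $\gamma=1/4$, which is enough for a stack. Pushing $0$ imposes $A'\le A/4$ on a register $A\in[0,1]$. Popping $1$ imposes $A''\le4A'-3$. One after the other, they would give $A''\le-2$, which the range boxes exclude. So the robot cannot pop a bit other than the one it pushed.

\section{Conclusions \& Future Works}

For the single integrator with box inputs, we have determined which facet directions can be added to the coordinate directions while keeping indefinitely repeated reach tasks decidable: there are none. For boxes, one value function per predicate decides every schedule. With one more direction, exact feasibility is undecidable over an unbounded horizon and NEXPTIME-complete over a finite one.

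Our construction uses a fixed but large number of tasks, and the smallest number that gives undecidability is open. It also uses a flat side of $\mathcal U$, which lets $y$ move freely while $x$ moves at full speed. We do not know whether \eqref{eq:formula} remains undecidable under a Euclidean speed bound.

\begin{thebibliography}{99}\small

\bibitem[Alamdari et~al.(2014)]{alamdari}
Alamdari S, Fata E and Smith SL (2014) Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations. \emph{International Journal of Robotics Research} 33(1): 138--154.

\bibitem[Alur et~al.(1996)]{afh}
Alur R, Feder T and Henzinger TA (1996) The benefits of relaxing punctuality. \emph{Journal of the ACM} 43(1): 116--146.

\bibitem[Blondel et~al.(2001)]{blondel}
Blondel VD, Bournez O, Koiran P, Papadimitriou CH and Tsitsiklis JN (2001) Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoretical Computer Science} 255: 687--696.

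\bibitem[Blondin et~al.(2023)]{blondin}
Blondin M, Offtermatt P and Sansfa\c{c}on-Buchanan A (2023) Verifying linear temporal specifications of constant-rate multi-mode systems. In: \emph{Logic in Computer Science (LICS)}.

\bibitem[Brihaye et~al.(2016)]{brihaye}
Brihaye T, Esti\'evenart M, Geeraerts G, Ho HM, Monmege B and Sznajder N (2016) Real-time synthesis is hard! arXiv:1606.07124.

\bibitem[Chen et~al.(2018)]{chen}
Chen M, Tam Q, Livingston SC and Pavone M (2018) Signal temporal logic meets reachability: Connections and applications. In: \emph{Workshop on the Algorithmic Foundations of Robotics}.

\bibitem[Henzinger et~al.(1998)]{hkpv}
Henzinger TA, Kopke PW, Puri A and Varaiya P (1998) What's decidable about hybrid automata? \emph{Journal of Computer and System Sciences} 57(1): 94--124.

\bibitem[Henzinger et~al.(1992)]{hmp}
Henzinger TA, Manna Z and Pnueli A (1992) What good are digital clocks? In: \emph{ICALP}.

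\bibitem[Hirsch et~al.(2026)]{hirsch}
Hirsch D, Sharpless W and Herbert S (2026) Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability. arXiv:2608.27654.

\bibitem[Ho and Ouaknine(2015)]{ho}
Ho HM and Ouaknine J (2015) The cyclic-routing UAV problem is PSPACE-complete. In: \emph{FoSSaCS}.

\bibitem[Hooper(1966)]{hooper}
Hooper PK (1966) The undecidability of the Turing machine immortality problem. \emph{Journal of Symbolic Logic} 31(2): 219--234.

\bibitem[Jeandel(2012)]{jeandel}
Jeandel E (2012) On immortal configurations in Turing machines. In: \emph{Computability in Europe}, LNCS 7318.

\bibitem[Kari and Ollinger(2008)]{kari}
Kari J and Ollinger N (2008) Periodicity and immortality in reversible computing. In: \emph{MFCS}.

\bibitem[Koiran et~al.(1994)]{koiran}
Koiran P, Cosnard M and Garzon M (1994) Computability with low-dimensional dynamical systems. \emph{Theoretical Computer Science} 132: 113--128.

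\bibitem[Lindemann and Dimarogonas(2019)]{lindemann}
Lindemann L and Dimarogonas DV (2019) Control barrier functions for signal temporal logic tasks. \emph{IEEE Control Systems Letters} 3(1): 96--101.

\bibitem[Maler and Nickovic(2004)]{maler}
Maler O and Nickovic D (2004) Monitoring temporal properties of continuous signals. In: \emph{FORMATS/FTRTFT}.

\bibitem[Marchesini et~al.(2025)]{marchesini}
Marchesini G, Liu S, Lindemann L and Dimarogonas DV (2025) Sampling-based planning under STL specifications: A forward invariance approach. arXiv preprint.

\bibitem[McShane(1934)]{mcshane}
McShane EJ (1934) Extension of range of functions. \emph{Bulletin of the American Mathematical Society} 40: 837--842.

\bibitem[Moore(1990)]{moore}
Moore C (1990) Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters} 64: 2354--2357.

\bibitem[Peng et~al.(2026)]{peng}
Peng Y, Yan J, Ze K, Wang W and Pan Y (2026) Disturbance rejection control under nested signal temporal logic specifications: A recursive design approach. arXiv:2605.21708.

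\bibitem[Rousseas and Dimarogonas(2026)]{rousseas}
Rousseas P and Dimarogonas DV (2026) An operator-based approach to STL. arXiv:2605.28092.

\bibitem[Seiferas et~al.(1978)]{seiferas}
Seiferas JI, Fischer MJ and Meyer AR (1978) Separating nondeterministic time complexity classes. \emph{Journal of the ACM} 25(1): 146--167.

\bibitem[Yu et~al.(2024)]{yu}
Yu P, Tan X and Dimarogonas DV (2024) Continuous-time control synthesis under nested signal temporal logic specifications. \emph{IEEE Transactions on Robotics} 40.

\end{thebibliography}

\section*{Appendix}

\subsubsection*{Proof of Prop.~\ref{prop:basic}}
\begin{proof}
(a) Otherwise, for $t''$ slightly larger than $t$, we have $t''\le T$ and $[t'',t''+r_k]\subset(t,t')$.

(b) Given such visits and $t\in[0,T]$, the first $\tau_j\ge t$ lies in $[t,t+r_k]$. Conversely, put $\tau_0=0$. While $\tau_j<T$, item (a) and closedness of $\B_k$ give a visit in $(\tau_j,\tau_j+r_k]$. Let $\tau_{j+1}$ be the latest one. Then $\tau_{j+2}>\tau_j+r_k$, so the process stops with $J\le2T/r_k+2$.

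(c) Take satisfying trajectories for $T=1,2,\dots$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a trajectory. Each $\B_k$ is closed and each interval $[t,t+r_k]$ is compact, so the limit satisfies $\phi_\infty(r)$. The converse is immediate.

(d) For finite $T$, guess the numbers of visits in (b), which are at most exponential, and guess the order of all visits. What remains is a linear program in the times and positions of the visits. It contains the inequalities of (b), membership in the polytopes, and the Lipschitz bound between consecutive visits, starting from $z_0$ at time $0$. Linear interpolation turns a solution into a trajectory. The program is solvable in time polynomial in its size, which gives the NEXPTIME bound. By (c), infeasibility for $T=\infty$ is then recursively enumerable.
\end{proof}

\subsubsection*{Proof of Prop.~\ref{prop:stack}}
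\begin{proof}
\emph{The interpreter.} Fix a universal program $\mathcal I$ with six stacks. It expects a description $w$ of $\Pi$, with an end marker, on top of stack $5$. It pushes an end marker on stack $6$. It then uses stacks $5,6$ as a tape that holds $w$ and the current vertex of $\Pi$, and it never reads below the markers. It repeatedly chooses an edge of $\Pi$ from the current vertex and performs its operation on stacks $1$--$4$. It may finish at the end vertex of $\Pi$.

The rounds of $\mathcal I$ therefore perform on stacks $1$--$4$ exactly the operation sequences of the rounds of $\Pi$. Each simulated edge costs polynomially many steps in $|w|$. Choose $N\geq1$ so that every round of $\Pi$ with at most $n_0$ edges can be simulated in at most $N$ steps.

We may assume that $\mathcal I$ has no parallel edges and that no edge leaves its end vertex. Add a \emph{load} edge from the end to the start. It replaces stack $5$ by an arbitrary infinite word that begins with $w$.

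\emph{The rules.} For a bit $\sigma$, put $\bar\sigma=1-\sigma$ and $\psi_\sigma(A)=\gamma A+(1-\gamma)\sigma$. For a finite word $v$, written from the top, put $\psi_v=\psi_{v_1}\circ\psi_{v_2}\circ\cdots$, and let $\bar v$ be its bitwise complement.

Besides $S_0$, there is a register $Q_p$ for each vertex $p$ of $\mathcal I$, a pair of registers $A,\bar A$ for each stack, and a timer $\Theta$. Each edge, from $p$ to $p'$, gives one rule. It contains $Q_p\ge1$, and $Q_q'\le0$ for all $q\ne p'$. Unless the edge is the load, it contains $\Theta'\le\Theta-1/N$. For each stack it contains the row that matches the edge's operation on that stack:
\[
\begin{array}{l|ll}
\text{none} & A'\le A & \bar A'\le\bar A\\
\text{push }\sigma & A'\le\psi_\sigma(A) & \bar A'\le\psi_{\bar\sigma}(\bar A)\\
\text{pop }\sigma & A'\le\psi_\sigma^{-1}(A) & \bar A'\le\psi_{\bar\sigma}^{-1}(\bar A)\\
\text{load} & A'\le\psi_w(1) & \bar A'\le\psi_{\bar w}(1)
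\end{array}
\]
All these inequalities have the form \eqref{eq:rule}. The instance enters only through the offsets $\psi_w(1)$, $\psi_{\bar w}(1)$ and $-1/N$, which are computable in polynomial time.

\emph{Item (a).} Follow $J$ rounds of $\mathcal I$, each followed by a load. Represent a stack word $\omega$ by
\[
A=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\omega_n,\qquad \bar A=1-A .
\]
Then $\bar A$ represents the complementary word. The first three rows of the table hold with equality, and the last row holds since $\psi_w$ and $\psi_{\bar w}$ are increasing. Let $Q_p$ indicate the current vertex. Let $\Theta$ equal $1$ at the start of each round and decrease by $1/N$ with each step of the round. This is a run.

\emph{Items (b) and (c).} Given a finite run, choose for each step an edge whose rule it satisfies. After an edge into $p'$, only $Q_{p'}$ can be positive. So the next edge leaves $p'$, and $Q_{p'}=1$. The edges therefore form a path. Except in the first and last states, the registers $Q_p$ indicate its vertices, and these determine its edges. Since $\Theta\in[0,1]$, at most $N$ consecutive edges differ from the load.

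It remains to show that the path is legal for suitable stack contents. For each stack keep a finite \emph{known word} $v$, which is initially empty. A push adds a bit on top of $v$. A pop removes the top bit of $v$, if there is one. A load sets $v=w$ on stack $5$. We claim that throughout the run
\begin{equation}\label{eq:inv}
A\le\psi_v(1),\qquad \bar A\le\psi_{\bar v}(1),
\end{equation}
and that every pop from a non-empty $v$ names its top bit.

For empty $v$, \eqref{eq:inv} only says $A,\bar A\le1$. A load establishes it. Since all the maps are increasing, it is preserved when the stack is untouched, by a push, and by a pop of the top bit.

Suppose that $1$ is popped while $v$ begins with $0$. Then $A\le\gamma$, so
\[
A'\le\psi_1^{-1}(\gamma)=(2\gamma-1)/\gamma<0,
\]
which is impossible. Popping $0$ while $v$ begins with $1$ is excluded in the same way by $\bar A$. This proves the claim.

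Each pop from an empty known word reads a new cell of the initial contents, or of the word below $w$ after a load. Fill these cells with the bits that are popped, and fill all others with zeros. The path is then legal. Its stretches between loads are rounds of $\mathcal I$ that start with $w$ on stack $5$. Hence they describe consecutive rounds of $\Pi$.
\end{proof}

\subsubsection*{Proof of Prop.~\ref{prop:net}}
\begin{proof}
We may assume that each rule contains an inequality, by adding $S_0'\le S_0$. Repeat rules so that their number is $2^q$, and put $\Delta=9+2q$. The input and output of register $0$ have range $\{0\}$. The other inputs and outputs have range $[0,\delta]$. All other nodes have range $[-1,1]$, and all wires are plain, unless stated otherwise.

\emph{Inequalities.} For each occurrence $e$ of an inequality $S_i'\le\lambda S_j+c$ in a rule, add a path of four wires from input $j$ to a new node $p_e$ in layer $4$. Its coefficients are $(1,\beta,1,\beta)$ if $\lambda=\gamma$, $(1,1,1,1)$ if $\lambda=1$, and $(1/\beta,1,1/\beta,1)$ if $\lambda=1/\gamma$. The last wire has the constant $\delta c$.

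In layer $5$ add a switch $a_e,b_e$, where $a_e$ has range $\{0\}$. Its wires go from $p_e$ to $b_e$, and from $a_e$ to a new node $f_e$ in layer $6$. Join $b_e$ to output $i$ by a path of new nodes. If $f_e$ has a positive value, the wire leaving $a_e$ is violated, so the wire entering $b_e$ holds. The inequality $e$ then holds between the scaled inputs and outputs.

\emph{Rules.} For each rule add a node in layer $7$, with a wire from $f_e$ for every $e$ in the rule. Add a wire from this node to a \emph{rule node} in layer $8$.

Two nodes $g,g'$ of an even layer can be combined into a node $g''$ two layers later, as follows. Add a switch $a,b$ and the four wires $g\to a\to g''$ and $g'\to b\to g''$. The wires of the switch are $a\to g''$ and $g'\to b$. Validity forces $s_{g''}\le\max\{s_g,s_{g'}\}$. Equality is attained by $s_a=s_g$ and $s_b=s_{g''}=\max\{s_g,s_{g'}\}$. Combine the rule nodes in this way along a complete binary tree. Give its root, in layer $8+2q$, the range $\{1\}$.

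\emph{Correctness.} In a valid assignment some rule node has value $1$. Then $f_e$ has value $1$ for every $e$ in that rule. So the inputs and outputs are $\delta S$ and $\delta S'$ for a step $(S,S')$.

Conversely, let $(S,S')$ satisfy a rule. Fill the paths to the nodes $p_e$ with equality. Their values lie in $[-1,1]$, because $\delta/\gamma=1/2$. For $e$ in the chosen rule, give $b_e$ the value of $p_e$ and give $f_e$ the value $1$. For all other $e$, give $b_e$ the value $1$ and $f_e$ the value $0$. Copy the value of $b_e$ to the interior nodes of its path to the output. Give the two nodes of the chosen rule the value $1$ and those of the other rules the value $0$. Fill the tree with maxima. This assignment is valid.
\end{proof}

\subsubsection*{Proof of Prop.~\ref{prop:reserve}}
\begin{proof}
Suppose that $z$ satisfies $\phi_\infty(r)$. The trajectory $\tilde z(t)=z((1+\eta)t)$ has inputs in $(1+\eta)\mathcal U$. It meets the shorter deadlines $r_k-2\theta$, where $2\theta=\eta\min_kr_k/(1+\eta)$.

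Let $w_k(t)$ be the time from $t$ until the next visit of $\tilde z$ to $\B_k$. The vector $(\tilde z(t),w_1(t),\dots,w_K(t))$ is bounded. So there are times $t<t'$, with $t'-t\ge\max_kr_k$, at which its values differ by at most $\theta$.

Follow $\tilde z$ until $t'$, move to $\tilde z(t)$ in time $\theta$, and repeat the piece $[t,t']$ together with this move forever. Every $\B_k$ is visited during $[t,t']$. A gap between visits across the splice exceeds the original gap across $t'$ by at most $2\theta$. Hence this eventually periodic trajectory satisfies $\phi_\infty(r)$. As in Prop.~\ref{prop:basic}(b), finitely many visits in its initial part and in its period witness this.

The algorithm runs two searches in parallel. The first tests $\phi_T(r)$ for $T=1,2,\dots$ and stops at an infeasible one. The second enumerates pairs of finite visit orders, one for an initial part and one for a period. For each pair it solves the linear program for the times and positions, with speed bound $1+\eta$, and stops at a solution. If $\phi_\infty(r)$ is infeasible, the first search stops by Prop.~\ref{prop:basic}(c). If it is feasible, the second search stops.
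\end{proof}

\end{document}
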